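\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lf}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Gaussian Directions Make Every Balanced Splitting Rule Rate-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recursive splitting along random directions is a standard way to partition high-dimensional data. However, for trees that split at the median or at another data-driven threshold, the known convergence rates lose a factor in the exponent, and usually require a modified splitting rule. We show that the loss can be removed without changing the rule. Suppose that each node chooses among a bounded number of Gaussian directions and sends a constant fraction of its mass to each child. The choices may otherwise be adversarial. On a doubling set of covering dimension $d>2$, a tree grown until its leaves have mass at most $1/K$ then has the optimal mean squared cell diameter $\mathcal{O}(K^{-2/d})$. Consequently, every honest regression tree of this kind attains the minimax rate $n^{-2/(2+d)}$ for Lipschitz functions, with no logarithmic factor and no dependence on the ambient dimension. This includes the plain median-split random projection tree. Without honesty or the doubling assumption, the rate holds up to a power of $\log n$.
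\end{abstract}

\begin{IEEEkeywords}
Random Projection Tree, Oblique Decision Tree, Intrinsic Dimension, Minimax Rate.
\end{IEEEkeywords}

\section{Introduction}

Partition trees are used for regression, vector quantization and nearest neighbor search. In regression, a query receives the average response in its leaf. In quantization, it is replaced by a representative of that leaf. In both tasks, accuracy depends on how quickly the cells shrink as their number grows. On data of intrinsic dimension $d$, the best partitions into $K$ cells have diameter of order $K^{-1/d}$. This leads to the minimax rate $n^{-2/(2+d)}$ for Lipschitz regression \cite{stone}.

A simple construction is the random projection tree, which draws a random direction and cuts the data at the median. Dasgupta and Freund \cite{df08} analyze a version with a large random perturbation of the median, and show that $\mathcal{O}(D\log D)$ levels halve the cell size in doubling dimension $D$. Dhesi and Kar \cite{dk} extend this to larger reduction factors, and point out that the perturbed tree can have linear depth. Vempala \cite{vem} treats randomly rotated $k$-d trees. By alternating perturbed and median splits, Kpotufe and Dasgupta \cite{kp09,kd12} obtain the regression rate $n^{-2/(2+\mathcal{O}(D\log D))}$, up to logarithms. Median splits combined with splits by distance reduce the average squared diameter by a factor $1-c/d$ per level under a local covariance assumption \cite{df09,vkd}. All of these bounds miss the optimal exponent.

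Trees that choose their thresholds from labels, such as those in random forests \cite{breiman}, are harder to analyze. The diameter bound of Wager and Athey \cite{wa} for balanced axis-parallel trees has an exponent that depends on the balance parameter and on the ambient dimension; see also \cite{bps} on the limits of random splits. Optimal exponents are known for Mondrian and random tessellation forests \cite{mgs,ot}, whose partitions are drawn independently of the data, and for partitions built from metric nets \cite{ko}. To our knowledge, it has remained open whether the plain median-split tree attains the optimal rate.

We answer this question positively when $d>2$, and we do so for all balanced splitting rules at once. The reason is that a hyperplane with a Gaussian normal can rarely cut two small, distant sets, wherever its threshold is placed. We turn this fact into a bound on the number of cells that stay large, without estimating how fast any particular cell shrinks. On the geometric side, we obtain a guarantee for doubling sets and a second guarantee, weaker by logarithmic factors, for arbitrary sets. On the statistical side, we derive the minimax generalization error bound.

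Section II defines the trees. Section III states the guarantees, Section IV compares them with baselines, and Section V concludes. The supplementary section contains the proofs.

\section{Balanced Trees with Gaussian Directions}

Let $\X\subset\R^p$ be a nonempty compact set, such as a data set or the support of a distribution. We write $\|\cdot\|$ for the Euclidean norm and $\langle\cdot,\cdot\rangle$ for the inner product. The size of a cell $A\subseteq\R^p$ is $\Delta(A)=\diam(A\cap\X)$, where the empty set has diameter zero.

\begin{definition}[Gaussian Tree]
Fix integers $L,h\ge1$. Every node of the infinite binary tree carries $L$ candidate directions, each distributed as $N(0,\mathbf{I}_{p\times p})$. The families of candidates at different depths are independent of each other and of the data. Let $\F_j$ be generated by the data and by the candidates at depths less than $j$. Any auxiliary randomness counts as data.

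The root cell is $\R^p$. A cell $A$ at depth $j<h$ either becomes a leaf, by an $\F_j$-measurable decision, or is split into
\[
A_0=A\cap\{x:\langle g,x\rangle\le t\},\qquad A_1=A\cap\{x:\langle g,x\rangle>t\}.
\]
Here $g$ is one of the candidates of the node, and $(g,t)$ is any $\F_{j+1}$-measurable choice. All cells at depth $h$ are leaves. The set of leaves is denoted by $\Lf$.
\end{definition}

Thus the rule may inspect everything except the directions of deeper nodes. Nodes of the same depth may share their candidates. In that case the tree is an axis-parallel tree on the sketch $Sx$, where $S$ is a Gaussian matrix with $Lh$ rows.

\begin{definition}[$\alpha$-Balanced]
Let $\alpha\in(0,1/2]$, and let $\nu$ be a probability measure on $\R^p$ that may depend on the data. A tree is $\alpha$-balanced for $\nu$ if every split satisfies $\min\{\nu(A_0),\nu(A_1)\}\ge\alpha\nu(A)$.
\end{definition}

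Two families of rules are of particular interest.

\subsection{Median Splits}

Let $L=1$ and let $\nu$ be uniform on a set of distinct points. Splitting at the median of the projections gives the plain random projection tree, which is $1/3$-balanced. Splitting at a random fractile in $[1/4,3/4]$, as in \cite{ds}, is also balanced, up to rounding.

\subsection{Optimized Splits}

A node may also optimize any criterion over its $L$ candidates and over all balanced thresholds. The criterion may be the decrease in diameter, as in the experiments of \cite{vkd}, or the decrease in the squared error of the labels. The latter gives an oblique regression tree in the spirit of \cite{breiman}, with dense Gaussian directions.

\section{Main Results}

We compare the tree with the best possible cover of $\X$.

\begin{definition}[Covering Number]
$\N(r)$ is the least number of sets of diameter at most $r$ that cover $\X$. We say that $\X$ has covering dimension at most $d$, with constant $a\ge1$, if
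\begin{equation}\label{cover}
\diam(\X)\le1\qquad\text{and}\qquad \N(r)\le(a/r)^d\quad\text{for }0<r\le1.
\end{equation}
\end{definition}

In the next two subsections, the data are fixed and expectations are over the directions.

\subsection{Guarantee for Doubling Sets}

\begin{definition}[Doubling Dimension, \cite{gkl}]
$\X$ has doubling dimension at most $D$ if every subset of $\X$ can be covered by at most $2^D$ sets of at most half its diameter. We always take $D\ge2$.
\end{definition}

\begin{theorem}\label{t1}
Let $\X$ have doubling dimension at most $D$, and let a Gaussian tree be $\alpha$-balanced for $\nu$. For every $R>0$ and $s\in(0,1/2]$,
\begin{equation}\label{main}
\E\sum_{A\in\Lf:\,\Delta(A)>R}\nu(A)^s\le\Gamma\,\N(R)^{1-s},\qquad \Gamma=\Big(\frac{LD}{\alpha s}\Big)^{c_1D},
\end{equation}
where $c_1$ is a universal constant. In particular, if every leaf has mass at most $1/K$, then
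\begin{equation}\label{tail}
\E\sum_{A\in\Lf:\,\Delta(A)>R}\nu(A)\le\Gamma\Big(\frac{\N(R)}{K}\Big)^{1-s}.
\end{equation}
\end{theorem}

\textbf{Remark.} For a distribution on $\X$, a fresh point is farther than $R$ from its nearest neighbor among $K$ samples with probability at most $\N(R)/(eK)$ \cite[Lemma 19.2]{ssbd}. Eq.~\eqref{tail} gives nearly the same bound for the diameter of the whole leaf. With exact medians, depth $\log_2\N(R)+\mathcal{O}(D\log D)$ leaves an expected mass of at most $0.01$ in cells larger than $R$. The leading coefficient is one, and this is what yields the optimal exponent.

\begin{corollary}\label{c1}
In Theorem~\ref{t1}, assume also \eqref{cover}, and let every leaf have mass at most $1/K$. For $0<q<d$,
\[
\E\sum_{A\in\Lf}\nu(A)\Delta(A)^q\le CK^{-q/d},
\]
where $C$ depends only on $a,d,D,q,L,\alpha$. For $q\ge d$, the left side is $\mathcal{O}(K^{-1+s})$ for every fixed $s>0$.
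\end{corollary}

The exponent depends only on $q$ and the covering dimension. The doubling dimension, the balance and the number of candidates affect only the constant.

\subsection{Guarantee for Arbitrary Sets}

\begin{definition}[Relative Gaussian Width]
For a nonempty $B\subseteq\X$, let $\omega(B)=\E\sup_{x,y\in B}\langle g,x-y\rangle$, where $g\sim N(0,\mathbf{I}_{p\times p})$. For $r>0$, let $\kappa(r)$ be the least $\kappa\ge1$ such that $\omega(B)\le\kappa\max\{\diam(B),r\}$ for all such $B$.
\end{definition}

If $\X$ consists of $n\ge2$ points, the usual bound on Gaussian maxima gives $\kappa(r)\le2\sqrt{\ln n}$. Dudley's inequality \cite{dudley} states that $\omega(B)$ is at most a universal constant times $\int_0^{\diam(B)}\sqrt{\ln\N_B(u)}\,du$, where $\N_B$ is the covering number of $B$. Hence, for a universal $c_2$,
\begin{equation}\label{kappa}
\begin{aligned}
\kappa(r)&\le c_2\sqrt D&&\text{in doubling dimension at most }D,\\
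\kappa(r)&\le 1+c_2\sqrt{d\ln(ea/r)}&&\text{under \eqref{cover}, for }r\le1.
\end{aligned}
\end{equation}

\begin{theorem}\label{t2}
For every compact $\X$, every Gaussian tree of depth at most $h$, and every $r>0$,
\[
\E\,\#\big\{A\in\Lf:\Delta(A)>128L^2\kappa(r)^2h^3r\big\}\le13h^3\N(r).
\]
\end{theorem}

\textbf{Remark.} Theorem~\ref{t2} assumes neither low dimension nor balance. Take any $n$ points, a fixed $L$ and a tree of depth $\mathcal{O}(\log n)$. If the points can be covered by $N$ sets of diameter $r$, then in expectation all but $\mathcal{O}(N\log^3n)$ leaves have diameter $\mathcal{O}(r\log^4n)$.

\subsection{Generalization Error Bound}

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., where $n\ge2$, $Y\in[0,1]$, and $X$ has a distribution $\mu$ on $\X$ without atoms. Assume that $f(x)=\E[Y\mid X=x]$ satisfies $|f(x)-f(y)|\le H\|x-y\|^\beta$ on $\X$, with $\beta\in(0,1]$. Let $\mu_n$ be the empirical measure of $X_1,\dots,X_n$.

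\begin{definition}[Regression Tree]
A regression tree with leaf size $k$ is a Gaussian tree that is $\alpha$-balanced for $\mu_n$ and splits a cell exactly when it contains more than $k$ sample points. Its prediction $\hat f(x)$ is the average of the $Y_i$ in the leaf of $x$. It is \emph{honest} if, given $X_1,\dots,X_n$, the tree is independent of $Y_1,\dots,Y_n$.
\end{definition}

Median splits are honest and need no sample splitting. Splits optimized on a second labelled sample are also honest, as in \cite{wa}.

\begin{theorem}\label{t3}
Let $\X$ satisfy \eqref{cover} and have doubling dimension at most $D$. Let $q\in[1,2]$, $d>q\beta$ and $k=\lceil n^{2\beta/(2\beta+d)}\rceil$. Every honest regression tree with leaf size $k$ satisfies
\[
\E|\hat f(X)-f(X)|^q\le Cn^{-q\beta/(2\beta+d)},
\]
where $C$ depends only on $a,d,D,H,\beta,q,L,\alpha$. With an additional factor $(\ln n)^{11}$, the bound holds for every regression tree with leaf size $k$, honest or not, and with $C$ independent of $D$.
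\end{theorem}

This rate is minimax already for the uniform distribution on a $d$-dimensional cube \cite{stone}. Jensen's inequality and the standard bound for plug-in classifiers \cite[Theorem 2.2]{dgl} give the following consequence.

\begin{corollary}
The bounds of Theorem~\ref{t3} hold for any average of such trees. In the honest doubling case with $Y\in\{0,1\}$ and $d>\beta$, the classifier $\mathbf{1}\{\hat f>1/2\}$ exceeds the Bayes error by $\mathcal{O}(n^{-\beta/(2\beta+d)})$ in expectation.
\end{corollary}

\section{Comparison with Baselines}

Three short calculations show how far Corollary~\ref{c1} can be pushed.
\begin{itemize}
\item \emph{Arbitrary partitions.} For the uniform measure on $[0,1]^d$, every cell satisfies $\nu(A)\le\Delta(A)^d$. By convexity, any partition into $K$ cells has $\sum_A\nu(A)\Delta(A)^q\ge K^{-q/d}$. An $\alpha$-balanced tree stopped as soon as the mass is at most $1/K$ has at most $K/\alpha$ leaves. For $q<d$, it therefore matches the best partition of its size up to a constant.
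\item \emph{Coordinate directions.} On the same cube, use exact medians along uniformly random coordinates. At depth $h$, the first side of a cell has second moment $(1-\frac{3}{4d})^h$. For $d\ge2$ this is exponentially larger than $4^{-h/d}=K^{-2/d}$. So the corollary fails for random coordinate directions, even in the ambient dimension.
\item \emph{Low dimension.} Let $\nu$ have no atoms and put masses $1/3$ and $2/3$ on two sets at distance $1/2$. Exact medians give $K=2^h$ leaves of equal mass. Since $K/3$ is not an integer, some leaf meets both sets, and $\sum_A\nu(A)\Delta(A)^q\ge2^{-q}/K$. Thus $\min\{1,q/d\}$ is the correct exponent for all $q$ and $d$.
\end{itemize}

\section{Conclusion}

With Gaussian directions, balance alone gives the optimal decay of cell diameters. In particular, the plain median-split tree and honest optimized trees attain the minimax regression rate in intrinsic dimension $d>2\beta$. Our bounds are averages over the query point and do not give pointwise guarantees. We have not determined the best dependence of the constant $\Gamma$ on $D$.

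\section*{Supplementary: Proofs of the Theorems and Lemmas}

\subsection*{A. Proof of Theorem 1 and Corollary 1}

Three earlier ideas enter the proof. Following pairs of small sets through the tree is due to Dasgupta and Freund \cite{df08}. The second moment count in Lemma~\ref{l2} follows the argument of Alon, Katchalski and Pulleyblank \cite{akp} for lines cutting disks. Subtracting a lower-order term from a potential is standard in separator recurrences \cite{fred}.

We say that a split \emph{cuts} a set if the set meets both children.

\begin{lemma}\label{l1}
Let $u\ge r>0$ and $\lambda\ge4L\kappa(r)$. Consider a node that is split at depth $j$, and condition on $\F_j$. Let $B,B'\subseteq\X$ have diameter at most $u$, and let $x\in B$ and $y\in B'$ be distinct. The probability that the split cuts both sets is at most $\lambda u/\|x-y\|$.
\end{lemma}

\begin{proof}
Put $\delta=\|x-y\|$. We may assume $\delta\ge4u$, since otherwise the bound exceeds one. Define the seminorm
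\[
W(g)=\sup_{z,z'\in B}\langle g,z-z'\rangle+\sup_{z,z'\in B'}\langle g,z-z'\rangle .
\]
If a split with direction $g$ cuts both sets, the intervals spanned by their projections share the threshold. Hence $|\langle g,x-y\rangle|\le W(g)$. This event does not involve the threshold.

Fix one candidate $g$. Write $g=\xi v+g_\perp$, where $v=(x-y)/\delta$ and $\xi\sim N(0,1)$ is independent of $g_\perp$. Since $W(g)\le W(g_\perp)+2u|\xi|$, the event implies $|\xi|\le2W(g_\perp)/\delta$. Jensen's inequality gives $\E W(g_\perp)\le\E W(g)\le2\kappa(r)u$. As $P(|\xi|\le z)\le z$, the event has probability at most $4\kappa(r)u/\delta$. A union bound over the $L$ candidates finishes the proof.
\end{proof}

For the rest of this subsection, set
\[
\lambda=4L\max\{1,c_2\sqrt D\},\qquad r=\frac{\alpha sR}{2\lambda},\qquad c=\frac1{2D}.
\]
By \eqref{kappa}, Lemma~\ref{l1} applies. Let $x_1,\dots,x_N$ be a maximal subset of $\X$ with pairwise distances greater than $r/2$. Assigning each point of $\X$ to a nearest $x_i$ partitions $\X$ into \emph{pieces} $B_i\ni x_i$, each within distance $r/2$ of its center. Repeated halving gives
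\begin{equation}\label{net}
N\le\N(r/2)\le(4R/r)^D\N(R).
\end{equation}
Let $m(A)$ be the number of pieces that meet a cell $A$.

\begin{lemma}\label{l2}
Suppose that a cell $A$ at depth $j$ is split. Let $m=m(A)$, and let $T$ be the number of pieces that are cut. Then $\E[T\mid\F_j]\le4\sqrt\lambda\,m^{1-c}$.
\end{lemma}

\begin{proof}
Fix one of the $m$ centers, and order all $m$ centers by their distance from it, with itself first. Suppose the $\ell$-th is at distance $\delta$, where $\ell\ge2$. The first $\ell$ centers form a set of diameter at most $2\delta$. It is covered by at most $(8\delta/r)^D$ sets of diameter at most $r/2$, each containing at most one center. Thus $\delta\ge r\ell^{1/D}/8$.

By Lemma~\ref{l1}, the first and the $\ell$-th pieces are both cut with probability at most $8\lambda\ell^{-1/D}$. This bound is trivially true for $\ell=1$ as well. Since $D\ge2$,
\[
\E[T^2\mid\F_j]\le8\lambda m\sum_{\ell=1}^m\ell^{-1/D}\le16\lambda m^{2-1/D}.
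\]
The claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Next we build a potential that absorbs these cuts. Define
\[
\gamma=\Big(\frac{\alpha s}{2}\Big)^2,\qquad b=\frac{4\sqrt\lambda}{\gamma(2^c-1)},\qquad M=\frac{(2b)^{1/c}}{\gamma},\qquad \psi(z)=\max\Big\{\frac z2,\;z-bz^{1-c}\Big\}.
\]
On $[0,\infty)$, the function $\psi$ is convex and nondecreasing, and $z/2\le\psi(z)\le z$. It equals $z-bz^{1-c}$ for $z\ge\gamma M$.

\begin{lemma}\label{l3}
Let $m>M$, let $0\le m_0,m_1\le m$ satisfy $m_0+m_1=m+T$ with $T\ge0$, and let $\theta\in[\alpha,1-\alpha]$. Then $Z=\theta^s\psi(m_0)^{1-s}+(1-\theta)^s\psi(m_1)^{1-s}$ satisfies
\[
Z^{1/(1-s)}\le\psi(m)+T-4\sqrt\lambda\,m^{1-c}.
\]
\end{lemma}

\begin{proof}
By symmetry, assume $m_0\le m_1$.

\emph{Case 1: $m_0\ge\gamma m$.} Put $z=\min\{m_0/m,1/2\}$. Then $z\ge\gamma$, $m_0\ge zm$ and $m_1\ge(1-z)m$. Therefore
\[
m_0^{1-c}+m_1^{1-c}\ge m^{1-c}(2^cz+1-z)\ge m^{1-c}\big(1+\gamma(2^c-1)\big).
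\]
H\"older's inequality and the definition of $b$ now give
\[
Z^{1/(1-s)}\le\psi(m_0)+\psi(m_1)=m+T-b\big(m_0^{1-c}+m_1^{1-c}\big)\le\psi(m)+T-4\sqrt\lambda\,m^{1-c}.
\]

\emph{Case 2: $m_0<\gamma m$.} Convexity and $\psi(0)=0$ give $\psi(m_0)\le\gamma\psi(m)$. Also $\psi(m_1)\le\psi(m)$ and $\gamma^{1-s}\le\sqrt\gamma=\alpha s/2$. Hence
\[
Z\le(1-\alpha)^s\Big(1+\frac{\alpha s}{2}\Big)\psi(m)^{1-s}\le e^{-\alpha s/2}\psi(m)^{1-s}.
\]
It follows that $Z^{1/(1-s)}\le(1-\alpha s/4)\psi(m)\le\psi(m)-\alpha sm/8$. Finally, $m^c\ge2b\ge32\sqrt\lambda/(\alpha s)$, so $\alpha sm/8\ge4\sqrt\lambda\,m^{1-c}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Call an unordered pair of pieces \emph{far} if their centers are at least $R/2$ apart. Let $Q(A)$ be the number of far pairs in which both pieces meet $A$. Define
\[
U(A)=\begin{cases}M^2\nu(A)^s\psi(m(A))^{1-s},&m(A)>M,\\ \nu(A)^sQ(A),&m(A)\le M.\end{cases}
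\]
If $m(A)\le1$, then $Q(A)=0$. If $2\le m(A)\le M$, then $Q(A)\le M^2$ and $\psi(m(A))\ge1$. So every cell satisfies
\begin{equation}\label{upper}
U(A)\le M^2\nu(A)^s\psi(m(A))^{1-s}.
\end{equation}
If $\Delta(A)>R$, then $A$ meets two pieces whose centers are more than $R-r\ge R/2$ apart. In both cases of the definition, this gives
\begin{equation}\label{lower}
U(A)\ge\nu(A)^s\qquad\text{whenever }\Delta(A)>R.
\end{equation}

We claim that every split of a cell $A$ at depth $j$ satisfies
\begin{equation}\label{super}
\E[U(A_0)+U(A_1)\mid\F_j]\le U(A).
\end{equation}
We may assume $\nu(A)>0$. Suppose first that $m=m(A)>M$. Apply Lemma~\ref{l3} with $m_i=m(A_i)$ and $\theta=\nu(A_0)/\nu(A)$, so that $T$ is the number of pieces cut. Lemma~\ref{l2} gives $\E[Z^{1/(1-s)}\mid\F_j]\le\psi(m)$. By Jensen's inequality, $\E[Z\mid\F_j]\le\psi(m)^{1-s}$. Eq.~\eqref{upper} gives $U(A_0)+U(A_1)\le M^2\nu(A)^sZ$, and \eqref{super} follows.

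Suppose now that $m(A)\le M$. The same then holds for both children. A far pair is counted in both children only if both of its pieces are cut. By Lemma~\ref{l1}, this has probability at most $2\lambda r/R=\alpha s$. Therefore
\[
\E[U(A_0)+U(A_1)\mid\F_j]\le(1-\alpha)^s(1+\alpha s)\,\nu(A)^sQ(A)\le U(A).
\]

Let $V_j$ be the sum of $U$ over the cells at depth $j$ and the leaves at smaller depths. By \eqref{super}, $V_j$ is a supermartingale. Eqs.~\eqref{lower}, \eqref{upper} and \eqref{net} imply
\[
\E\sum_{A\in\Lf:\,\Delta(A)>R}\nu(A)^s\le\E V_h\le V_0\le M^2N^{1-s}\le M^2\Big(\frac{8\lambda}{\alpha s}\Big)^D\N(R)^{1-s}.
\]
We have $\lambda=\mathcal{O}(L\sqrt D)$, $b=\mathcal{O}(D\sqrt\lambda/(\alpha s)^2)$, $M=(2b)^{2D}/\gamma$ and $LD/(\alpha s)\ge8$. So the prefactor is at most $\Gamma$ for a universal $c_1$, which proves \eqref{main}. Eq.~\eqref{tail} follows from $\nu(A)\le K^{-(1-s)}\nu(A)^s$.
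\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Let $G(R)$ be the left side of \eqref{tail}. The quantity to be bounded is $\int_0^1qR^{q-1}G(R)\,dR$. If $q<d$, choose $s\in(0,1/2]$ with $d'=d(1-s)>q$. Then $G(R)\le\min\{1,(R_0/R)^{d'}\}$, where $R_0=a\Gamma^{1/d'}K^{-1/d}$, and
\begin{equation}\label{integral}
\int_0^\infty qR^{q-1}\min\{1,(R_0/R)^{d'}\}\,dR=\frac{d'}{d'-q}R_0^q.
\end{equation}
If $q\ge d$, then $R^{q-1-d(1-s)}$ is integrable on $(0,1)$ for every $s\in(0,1/2]$, and \eqref{tail} gives the claim directly.
\end{proof}

\subsection*{B. Proof of Theorem 2}

Without doubling, many pieces can lie close together, and one split can cut them all. We handle this by merging one such group at each split.

\begin{proof}
Set $\lambda=4L\kappa(r)$, $\rho=4\lambda h^2r$ and $R=2\lambda h\rho=128L^2\kappa(r)^2h^3r$. Partition $\X$ into $N=\N(r)$ pieces $B_i$ of diameter at most $r$, and fix $x_i\in B_i$.

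Each cell $A$ receives a set $I(A)$ of \emph{live} pieces and a list of \emph{anchors}. An anchor is the intersection of $\X$ with a closed ball of radius $\rho/2$ centered at some $x_i$. We maintain the property that the live pieces and the anchors of $A$ cover $A\cap\X$. At the root, all pieces are live and there are no anchors.

When $A$ is split, let $J\subseteq I(A)$ be the set of live pieces that are cut. If $J$ is empty, put $u=0$. Otherwise, let
\[
u=\min_{i\in J}\#\{i'\in J:\|x_i-x_{i'}\|>\rho/4\},
\]
and create an anchor centered at a minimizing $x_i$. Retire the pieces $i'\in J$ with $\|x_i-x_{i'}\|\le\rho/4$. They lie inside the new anchor, because $r\le\rho/4$. Each child inherits all anchors, together with the remaining live pieces that meet it. This preserves the covering property, and no cell has more than $h$ anchors.

\emph{Cells with live pieces.} Exactly $u$ pieces pass to both children, so $|I(A_0)|+|I(A_1)|\le|I(A)|+u$. The set $J$ contains at least $|J|u\ge u^2$ ordered pairs whose centers are more than $\rho/4$ apart. If $A$ has depth $j$, Lemma~\ref{l1} gives
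\[
\E[u^2\mid\F_j]\le|I(A)|^2\,\frac{4\lambda r}{\rho}=\frac{|I(A)|^2}{h^2}.
\]
Thus $\E[u\mid\F_j]\le|I(A)|/h$. The expected sum of $|I(A)|$ over the cells at any one depth is therefore at most $(1+1/h)^hN\le eN$. In particular, the expected number of leaves with a live piece is at most $e(h+1)N$.

\emph{Cells without live pieces.} Call a cell \emph{exhausted} if it has no live piece but its parent has one. The expected number of exhausted cells is at most $2ehN$. Fix an exhausted cell $A$ at depth $j$, and condition on $\F_j$. No anchors are created below $A$. There are at most $h^2/2$ pairs of its anchors whose centers are at least $R/2$ apart. Since $R-\rho\ge R/2$, every leaf of size greater than $R$ in the subtree of $A$ meets both anchors of such a pair.

By Lemma~\ref{l1}, a split cuts both anchors of a given pair with conditional probability at most $2\lambda\rho/R=1/h$. The expected number of leaves in this subtree that meet both anchors is hence at most $(1+1/h)^h\le e$.

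Adding the two contributions, the expected number of leaves of size greater than $R$ is at most
\[
e(h+1)N+2ehN\cdot\frac{eh^2}{2}\le13h^3N.\qedhere
\]
\end{proof}

\subsection*{C. Proof of Theorem 3}

We use the relative deviation inequality of Vapnik and Chervonenkis.

\begin{lemma}[\cite{ast}]\label{l4}
Suppose that a class $\mathcal{A}$ of sets has at most $\Pi$ distinct intersections with any set of $2n$ points. Then, for every $\epsilon>0$,
\[
P\big(\exists A\in\mathcal{A}:\mu(A)-\mu_n(A)>\epsilon\sqrt{\mu(A)}\big)\le4\Pi e^{-n\epsilon^2/4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t3}]
Since $|\hat f-f|\le1$, we may assume that $n$ is large. Every leaf contains between $\alpha k$ and $k$ sample points, and the depth is at most $h=\lceil\alpha^{-1}\ln n\rceil$. Put $K=n/k$. Let $\bar\varepsilon_A$ be the average of $Y_i-f(X_i)$ over the sample points in $A$. For $x\in A\cap\X$, we have $|\hat f(x)-f(x)|\le H\Delta(A)^\beta+|\bar\varepsilon_A|$. Hence
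\begin{equation}\label{risk}
\E|\hat f(X)-f(X)|^q\le2H^q\,\E\sum_{A\in\Lf}\mu(A)\Delta(A)^{q\beta}+2\Big(\E\sum_{A\in\Lf}\mu(A)\bar\varepsilon_A^2\Big)^{q/2}.
\end{equation}

\emph{True and empirical masses.} Condition on all candidate directions, which are independent of the sample. Let $\mathcal{A}$ be the class of all cells that they can produce within depth $h$. Such a cell is determined by a node and by a candidate and a threshold at each ancestor. So we may take $\Pi=2(2L(2n+1))^h$, and $\ln\Pi=\mathcal{O}(\ln^2n)$.

Apply Lemma~\ref{l4} with $\epsilon^2=k/n$. If $\mu_n(A)\le\epsilon^2$ and $\mu(A)>4\epsilon^2$, then $\mu(A)-\mu_n(A)>\frac34\mu(A)>\epsilon\sqrt{\mu(A)}$. Thus, except with probability $4\Pi e^{-k/4}=\mathcal{O}(1/n)$, every leaf satisfies $\mu(A)\le4k/n\le(4/\alpha)\mu_n(A)$. It follows that
\begin{equation}\label{mass}
\E\sum_{A\in\Lf}\mu(A)\Delta(A)^{q\beta}\le\frac4\alpha\,\E\sum_{A\in\Lf}\mu_n(A)\Delta(A)^{q\beta}+\mathcal{O}(1/n).
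\end{equation}

\emph{The honest doubling case.} Condition on the data, and apply Corollary~\ref{c1} to the whole set $\X$, with $\nu=\mu_n$ and exponent $q\beta<d$. The right side of \eqref{mass} is then $\mathcal{O}(K^{-q\beta/d})$. Given the inputs and the tree, honesty makes the errors $Y_i-f(X_i)$ independent and centered, with variance at most $1/4$. So $\bar\varepsilon_A^2$ has conditional mean at most $1/(4\alpha k)$. Eq.~\eqref{risk} is therefore $\mathcal{O}((k/n)^{q\beta/d}+k^{-q/2})$, and the choice of $k$ gives the first claim.

\emph{Removing doubling.} Let $r_0=n^{-1-1/d}$ and $\Lambda=128L^2\kappa(r_0)^2h^3$. By \eqref{kappa}, $\Lambda=\mathcal{O}(\ln^4n)$, so $\Lambda\le n$ for large $n$. For $R\in[n^{-1/d},1]$, the radius $r=R/\Lambda$ is at least $r_0$, and so $\kappa(r)\le\kappa(r_0)$. Theorem~\ref{t2} gives
\[
\E\sum_{A\in\Lf:\,\Delta(A)>R}\mu_n(A)\le\Big(\frac{R_0}{R}\Big)^d,\qquad R_0=(13h^3)^{1/d}a\Lambda K^{-1/d}.
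\]
Since $R_0\ge n^{-1/d}$, this bound is trivially true for smaller $R$. Apply \eqref{integral} with $d'=d$ and exponent $q\beta$. The right side of \eqref{mass} is then $\mathcal{O}(K^{-q\beta/d}(\ln n)^{(4+3/d)q\beta})$, and $(4+3/d)q\beta\le11$.

\emph{Removing honesty.} Condition on the inputs and on all candidates. The sample points in any leaf form one of at most $\Pi$ fixed subsets, each of size at least $\alpha k$. Hoeffding's inequality gives $P(\max_{A\in\Lf}\bar\varepsilon_A^2>z)\le2\Pi e^{-2\alpha kz}$. Integrating,
\[
\E\max_{A\in\Lf}\bar\varepsilon_A^2\le\frac{1+\ln(2\Pi)}{2\alpha k}=\mathcal{O}\Big(\frac{\ln^2n}{k}\Big).
\]
Substituting the last two estimates into \eqref{risk} proves the second claim.
\end{proof}

\end{document}
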